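# Efficient estimation for the Generalized Extreme-Value distribution in the presence of low-flood years: the exact minimax risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Records of annual maximum flow often contain years with few or no floods. Such years distort a fitted Generalized Extreme-Value (GEV) distribution, and downweighting them reduces the bias without removing it. We show that the bias can be removed when years differ in their rate of flood events, and we find the exact cost of doing so. If a proportion $\varepsilon<1$ of the years have arbitrary, unobserved, reduced rates, the asymptotic minimax variance for the shape parameter $\xi\in(-1/2,1)$ from $n$ annual maxima is
$$\frac{(1+\xi)^2}{\pi(1-\varepsilon)}\,\frac{\log n}{n}.$$
An explicit, asymptotically normal estimator attains this value without knowing $\varepsilon$ and without identifying the low years. We also obtain the exact minimax risk for long return levels, and for rates with exponential or Weibull-type tails. The latter case contains the generalized logistic distribution used for floods in the UK.

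## 1 Introduction

The *Generalized Extreme-Value* (GEV) distribution is the standard model for block maxima (Coles, 2001). In flood frequency analysis it is fitted to annual peak flows and extrapolated to long return periods. The extrapolation is governed by the shape parameter, whose classical estimators react strongly to the *smallest* observations. Hydrologists call these observations *Potentially Influential Low Floods* (PILFs).

Two remedies are in use. The first detects PILFs with a test and censors them (Cohn et al., 2013; England et al., 2018). The second fits the GEV distribution by a robust method, such as an optimal bias-robust estimator (Dupuis and Field, 1998) or a quantile estimator (Lin et al., 2024). Building on Basu et al. (1998) and Juárez and Schucany (2004), Huet and Prosdocimi (2025) proposed the *Minimum Density Power Divergence* (MDPD) estimator for this purpose. Their theory concerns exact GEV samples. They suggest that robust methods might recover the main flood process without a specification of the other sub-populations, and they leave the choice of the tuning parameter open.

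With completely arbitrary outliers, an error of the order of their proportion is unavoidable (Chen et al., 2018). However, extreme value theory suggests a structure for low years. If an ordinary year has maximum distribution $G$, a year in which floods arrive at $t$ times the ordinary rate has maximum distribution $G^t$. Eastoe and Tawn (2010) model varying flood rates with parametric random effects. Simpson and Northrop (2025) use $G^t$, with $t$ known, for incomplete blocks. Here the rates are unobserved and their law is left nonparametric.

The closest mathematical results come from duration analysis. For a negative shape and a known endpoint, our model is the Weibull mixture of Heckman and Singer (1984). Honoré (1990) estimated its shape from extreme order statistics, and Hahn (1994) showed that the semiparametric information is singular. Ishwaran (1996a,b) obtained optimal polynomial rates under moment conditions on the mixing law. To our knowledge, neither the sharp rate for bounded or light-tailed mixing laws nor an exact efficiency bound was known, even in that submodel.

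In this paper we determine both, for the full three-parameter GEV family. A fixed proportion of low years costs a factor of order $\log n$ in variance. We identify the constant, for the shape and for return levels, and construct an estimator that attains it. The constant comes from a harmonic measure in a slit half-plane. Our lower bound combines convex duality with complex analysis, as Polyanskiy and Wu (2019) do for linear functionals of mixtures. The treatment of unbounded rates borrows from weighted potential theory (Saff and Totik, 1997).

Section 2 introduces the model. Section 3 defines the estimator and states its asymptotic normality (Theorem 3.1) and its optimality (Theorem 3.2). Section 4 applies these results to PILFs and gives a data-driven tuning rule. Section 5 concludes. The proofs are in the Appendix.

## 2 Background

We first recall the GEV family and its max-stability, and then describe the mixtures produced by unequal flood rates.

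### 2.1 Generalized extreme value distribution

For $\theta=(\mu,\sigma,\xi)$ with $\sigma>0$, the GEV distribution function is
$$G_\theta=e^{-\Lambda_\theta},\qquad \Lambda_\theta(x)=\Big(1+\xi\frac{x-\mu}{\sigma}\Big)_+^{-1/\xi}\in[0,\infty].$$
All formulas are extended to $\xi=0$ by continuity. Put $q_\xi(r)=(r^\xi-1)/\xi$. Max-stability means that $G_\theta^r=G_{\theta^{(r)}}$ for $r>0$, where
$$\theta^{(r)}=(\mu^{(r)},\sigma^{(r)},\xi)=(\mu+\sigma q_\xi(r),\ \sigma r^\xi,\ \xi).$$
Throughout, $\Theta$ is a compact subset of $\mathbb R\times(0,\infty)\times(-1/2,1)$ with nonempty interior.

### 2.2 Years with unequal flood rates

Suppose that the number of peaks above $x$ in a year is Poisson with mean $t\Lambda_\theta(x)$, where the relative rate $t\ge0$ has law $\nu$. The annual maximum then has distribution function
$$F_{\theta,\nu}(x)=\int G_\theta(x)^t\,\nu(dt),\qquad \int t\,\nu(dt)=1. \tag{1}$$
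The normalization makes $G_\theta$ the law of a year with average rate. A year with $t=0$ has no flood; it is coded as $X=-\infty$, with $\Lambda_\theta(-\infty)=\infty$. We observe an i.i.d. sample $X_1,\dots,X_n$ from (1). The $T$-year return level $z_T$ solves $F_{\theta,\nu}(z_T)=1-1/T$.

The unknown law $\nu$ belongs to a class $\mathcal P$ of laws with mean one. We consider three classes, each with two indices $(\kappa,\tau)$.

- **Low years.** For $0<\varepsilon<1$, $\mathcal P_{\rm low}(\varepsilon)$ contains the laws with an atom of mass at least $1-\varepsilon$ at the top of their support. Here $\kappa=\infty$ and $\tau=1/(1-\varepsilon)$.
- **Bounded rates.** For $\tau>1$, $\mathcal P_{\rm bd}(\tau)$ contains the laws supported in $[0,\tau]$. Here $\kappa=\infty$. This class contains $\mathcal P_{\rm low}(1-1/\tau)$.
- **Unbounded rates.** For $\kappa,\tau\in(0,\infty)$, $\mathcal P_{\rm tail}(\kappa,\tau)$ contains the laws with $\nu([t,\infty))\le C_0e^{-(t/\tau)^\kappa}$ for all $t\geq 0$. The constant $C_0\ge\exp(\tau^{-\kappa})$ is fixed, so that the pure GEV model $\nu=\delta_1$ is included.

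The standard exponential law belongs to $\mathcal P_{\rm tail}(1,1)$. It gives $F_{\theta,\nu}=1/(1+\Lambda_\theta)$, which is the generalized logistic distribution recommended for UK floods (Robson and Reed, 1999).

## 3 An efficient estimator for mixed GEV distributions

Set
$$\ell=\log n,\qquad \eta=e^{-(\log\ell)^2},\qquad M=\log(\sqrt n/\eta),\qquad R=\frac{\pi(1+1/\kappa)}{2M},$$
and
$$K_n=\frac{\tau(MA_\kappa)^{1/\kappa}}{R},\qquad A_\kappa=\frac2\pi\int_0^1\frac{u^\kappa\,du}{\sqrt{1-u^2}}.$$
For $\kappa=\infty$ we read $1/\kappa=0$ and $K_n=\tau/R$. Thus
$$K_n\sim\frac{\tau\log n}{\pi}\quad(\kappa=\infty),\qquad K_n\sim\frac{2\kappa\tau A_\kappa^{1/\kappa}}{\pi(\kappa+1)}\Big(\frac{\log n}2\Big)^{1+1/\kappa}\quad(\kappa<\infty). \tag{2}$$

We look for estimating functions whose bias is negligible for every $\nu\in\mathcal P$. Given $t$, the variable $\Lambda_\theta(X)$ is exponential with rate $t$. So the requirement is that a Laplace transform be nearly constant on the range of plausible rates.

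Let $a=\ell^{-2}$, $J=\lceil\sqrt\ell\,\rceil$ and $r_j=a+R(j/J)^{1/\kappa}$. Define $N>0$ by $\cosh(\pi N/2)=e^{M/J}$, and put
$$B(\zeta)=e^{-M}\prod_{j=1}^J\cosh\big(N\arccos(r_j/\zeta)\big).$$
Since $\cosh$ is even, $B$ is analytic outside $[-r_J,0]$, and $B(\infty)=1$. Let $\mathbf e=(e_1,e_2,e_3)^\top$, where for $v>0$
$$e_1(v)=\mathbf 1\{v\le1\},\qquad e_2(v)=v^{-1}\mathbf 1\{v>1\},\qquad e_3(v)=q_\xi(1/v)\,e_2(v).$$
With $\zeta=z+a$, define
$$f_1(z)=1-B(\zeta),\qquad f_j(z)=\frac{B(\zeta)}{\zeta}\int_1^\ell e^{-(v-1)/\zeta}e_j(v)\,dv\quad(j=2,3).$$
The estimating function is the inverse Laplace transform of $f=(f_1,f_2,f_3)^\top$,
$$\psi_\xi(y)=\frac1{2\pi i}\oint e^{zy}f(z)\,dz,\qquad \psi_\xi(\infty)=0,$$
where the contour surrounds $[-a-r_J,-a]$.

A pilot estimator is obtained from three quantiles, following Pickands (1975). Let $r=n^{1/6}$, and let $\tilde x_j$ be the empirical quantile of order $1-e^{-j}/r$ for $j=0,1,2$. Put
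$$\tilde\xi=\log\frac{\tilde x_2-\tilde x_1}{\tilde x_1-\tilde x_0},\qquad \tilde\theta=\Big(\tilde x_0,\ \frac{\tilde x_1-\tilde x_0}{q_{\tilde\xi}(e)},\ \tilde\xi\Big)^{(1/r)}.$$
Given $K\ge K_n$, our estimator $\hat\theta$ is the zero of
$$\Psi_n(\theta)=\frac Kn\sum_{i=1}^n\psi_{\tilde\xi}\big(K\Lambda_\theta(X_i)\big)-(1,0,0)^\top \tag{3}$$
within distance $\eta$ of $\tilde\theta$. If this does not define a unique point, $\hat\theta$ is a fixed element of $\Theta$.

To describe the limiting variance, define for an analytic function $u(\lambda)$ the vector of divided differences
$$\mathcal Du=\Big(u(\xi),\ -\frac{u(\xi)-u(0)}{\xi},\ \frac{u(\xi)-u(0)-\xi u'(0)}{\xi^2}\Big)^\top.$$
The operator $\mathcal D$ always acts on the variable $\lambda$. With $\gamma(\lambda)=\Gamma(2+\lambda)/\Gamma(1-\lambda)$, let
$$k_\lambda(v)=\gamma(\lambda)\big(\lambda v^{-1-\lambda}\mathbf 1\{v>1\}-\mathbf 1\{v\le1\}\big),\qquad S(v)=\mathcal Dk_\lambda(v),\qquad I_\xi=\int_0^\infty SS^\top dv.$$
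Section A.1 shows that $I_\xi$ is invertible and that $(I_\xi^{-1})_{33}=(1+\xi)^2$.

**Theorem 3.1 (Consistency and asymptotic normality).** *Let $\mathcal P$ be one of the three classes, and let $K_n\le K\le(\log n)^{C_1}$ for some constant $C_1$. Let $\theta\in\Theta$ and $\nu\in\mathcal P$ depend arbitrarily on $n$. With probability tending to one, (3) has a unique zero within distance $\eta$ of $\tilde\theta$. This zero is consistent, and*
$$\sqrt{\frac nK}\;I_\xi^{1/2}\Big(\frac{\hat\mu^{(K)}-\mu^{(K)}}{\sigma^{(K)}},\ \frac{\hat\sigma^{(K)}}{\sigma^{(K)}}-1,\ \hat\xi-\xi\Big)^\top\xrightarrow{d}\mathcal N(0,\mathrm{Id}_3).$$

The proof is in Section B. With $K=K_n$, the variance of $\hat\xi$ equals that of a maximum likelihood fit to $n/K_n$ exact generalized Pareto exceedances (Smith, 1987).

Our main result is that no estimator does better. Take $K=K_n$, and consider two targets $\chi$, each with an estimator $\hat\chi$ and a gradient $g_n$.

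- **Shape:** $\chi=\xi$, $\hat\chi=\hat\xi$ and $g_n=(0,0,1)^\top$.
- **Return level:** $\chi=z_T$, where $T=T_n\ge\sqrt n$ and $\log T=o(\sqrt{n/K_n})$. Here $\hat\chi=\hat\mu+\hat\sigma q_{\hat\xi}(T)$ and $g_n=\sigma^{(K)}\big(1,\ q_\xi(T/K),\ \partial_\xi q_\xi(T/K)\big)^\top$.

In both cases put $s_n(\theta)^2=(K_n/n)\,g_n^\top I_\xi^{-1}g_n$. For the shape, $s_n(\theta)^2=(1+\xi)^2K_n/n$.

**Theorem 3.2 (Exact minimax risk).** *Let the loss $L\geq0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$, and let $Z\sim\mathcal N(0,1)$. For each of the three classes and both targets,*
$$\lim_{n\to\infty}\ \inf_{\check\chi}\ \sup_{\theta\in\Theta,\ \nu\in\mathcal P}\mathbb E_{\theta,\nu}\,L\Big(\frac{\check\chi-\chi}{s_n(\theta)}\Big)=\mathbb E\,L(Z),$$
*where the infimum is over all estimators. The estimator $\hat\chi$ attains the limit, and $(\hat\chi-\chi)/s_n(\hat\theta)\xrightarrow{d}Z$ uniformly over $\Theta\times\mathcal P$.*

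The proof is in Section C. The last statement gives uniformly valid confidence intervals, with no bias correction.

The estimator is also stable outside model (1).

**Proposition 3.1 (Robustness).** *In the setting of Theorem 3.1, the following hold.*

1. *For large $n$, every data set whose empirical distribution function is within sup-distance $\Delta\le n^{-1/3}$ of $F_{\theta,\nu}$ satisfies $|\hat\theta-\theta|\le(\Delta+n^{-1/2})(\log n)^C$, for a constant $C$.*
2. *The limit law is unchanged if at most $n^{1/2-c}$ observations, with $c>0$, are replaced by arbitrary values.*
3. *The limit law is unchanged if the $X_i\sim G_\theta^{t_i}$ are independent, where $t_1,\dots,t_n$ are arbitrary deterministic rates with empirical law in $\mathcal P$.*
4. *If $K\ge(\log n)^4$, the limit law is unchanged if all observations below the median of $G_\theta$ are moved to arbitrary values below that median.*

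The first part needs no independence, and it covers an imperfect GEV approximation. The third allows trends in flood frequency and runs of dry years. The fourth allows PILFs of any form, at a further logarithmic cost.

## 4 Application: flood records with PILFs

Let $G_{\theta_0}$ describe the main flood process, and suppose that the annual maxima have distribution function
$$(1-\varepsilon)G_{\theta_0}+\varepsilon\int_{[0,1]}G_{\theta_0}^t\,Q(dt), \tag{4}$$
with $\varepsilon$ and $Q$ unknown. Put $m=1-\varepsilon+\varepsilon\int t\,Q(dt)$. Then (4) equals $F_{\theta,\nu}$, where $\theta=\theta_0^{(m)}$ and $\nu\in\mathcal P_{\rm low}(\varepsilon)$ has its top atom at $1/m$. Theorem 3.2 and (2) give the minimax variance stated in the abstract.

The only quantity to tune is $\tau$, and it can be estimated. Compute the pilot $\tilde\theta$ from the first $\lfloor n/\ell\rfloor$ observations. Let $u=\sqrt\ell$, and let $\bar J$ be the average over these observations of $e^{-s}J_0(2\sqrt{us})$ at $s=\Lambda_{\tilde\theta}(X_i)$, where $J_0$ is the Bessel function. Set
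$$\hat\tau=-\frac{u}{\log|\bar J|}-1+u^{-1/2}.$$
Then compute $\hat\theta$ from the remaining observations, with $\kappa=\infty$ and $K=\hat\tau/R$.

**Corollary 4.1 (Optimal data-driven tuning).** *Uniformly over $\theta_0\in\Theta$, all $Q$ and $0\le\varepsilon\le\varepsilon_0<1$,*
$$\sqrt{\frac{\pi m\,n}{\log n}}\ \frac{\hat\xi-\xi_0}{1+\xi_0}\xrightarrow{d}\mathcal N(0,1),\qquad \hat\tau-\frac1m\xrightarrow{\mathbb P}0,\qquad \hat\theta^{(\hat\tau)}-\theta_0\xrightarrow{\mathbb P}0.$$

Since $m\ge1-\varepsilon$, this one estimator attains the minimax risk for the shape for every $\varepsilon\in(0,1)$. It also recovers all three parameters of the main process, even when low years form the majority of the record.

**Remark 4.1 (Comparison with downweighting).** When $Q=\delta_t$, the MDPD estimator of the shape has first-order asymptotic bias $\varepsilon\int IF\,dG_{\theta_0}^t$, where $IF$ is its influence function. The integral is $t$ times the Laplace transform of $IF$, viewed as a function of $\Lambda_{\theta_0}$. It therefore vanishes for at most countably many $t$. So no fixed value of the MDPD tuning parameter removes the bias.

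## 5 Conclusion

Low-flood years need not bias a GEV analysis, and they need not be identified. When they arise from reduced flood rates, the exact cost is given by Theorem 3.2, and for the shape it does not increase when their proportion is unknown. The same theory covers wet years and the generalized logistic model.

The results are asymptotic. The second-order terms in (2) decay only logarithmically, and the auxiliary sequences were chosen to simplify the proofs. We have made no numerical study, and calibration for short records remains to be done. Shapes outside $(-1/2,1)$ and covariate effects on flood magnitudes are not treated.

## A Additional background

Below, $c$ and $C$ are positive constants that may change from line to line. They are uniform over $\Theta\times\mathcal P$. We use that $\eta\ell^C\to0$ and $n^{-c}=o(\eta)$, and that each moment of $\nu$ is bounded over $\mathcal P$. By passing to subsequences we may assume that $\theta$ converges. Limiting objects such as $\mathbf e$, $S$ and $I_\xi$ are evaluated at the limit; they are continuous in $\xi$.

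### A.1 Score and information

The function $1-F_{\theta,\nu}$ is increasing in $\Lambda_\theta$, and
$$1-F_{\theta,\nu}=\Lambda_\theta+O(\Lambda_\theta^2). \tag{5}$$
The variable $Y=K\Lambda_\theta(X)$ has density $p/K$ on $(0,\infty)$, where
$$p(y)=\int te^{-ty/K}\nu(dt),\qquad 1-Cy/K\le p(y)\le1. \tag{6}$$

Define the local parameter $h\in\mathbb R^3$ by
$$\theta[h]^{(K)}=\big(\mu^{(K)}+\sigma^{(K)}h_1,\ \sigma^{(K)}(1+h_2),\ \xi+h_3\big).$$
For $|h|\le\eta\ell^C$, this change of parameter and its inverse have first and second derivatives bounded by a power of $\ell$. Direct differentiation gives, at $y=K\Lambda_\theta(x)$,
$$\nabla_h\,K\Lambda_{\theta[h]}(x)\big|_{h=0}=V(y):=\mathcal D\,y^{1+\lambda}. \tag{7}$$
Taking $K=1$ and differentiating once more shows that, at $s=\Lambda_\theta(x)\in(0,\infty)$,
$$|\nabla_\theta^k\log\Lambda_\theta(x)|\le C\{(1+s^\xi)(1+|\log s|)^2\}^k,\qquad k=1,2. \tag{8}$$

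We have $S_1+\xi S_2=-e_1$. On $(1,\infty)$,
$$S_2(v)=-\gamma(\xi)v^{-1-\xi},\qquad S_3(v)=\frac{\gamma(\xi)v^{-\xi}-1}{\xi v}.$$
In the basis $(e_2,e_3)$ these two functions have determinant $-\gamma(\xi)\ne0$. Hence $S$ is an invertible linear transformation of $\mathbf e$, and $I_\xi$ is invertible. The squared distance from $S_3$ to the span of $S_1$ and $S_2$ is
$$\frac1{\xi^2}\Big(1-\frac{1+2\xi}{(1+\xi)^2}\Big)=\frac1{(1+\xi)^2}.$$
This proves $(I_\xi^{-1})_{33}=(1+\xi)^2$.

### A.2 A harmonic function

For $\Re z\ge0$, $z\neq0$, put
$$\omega(z)=\frac2\pi\Re\arcsin\frac1z,\qquad U(z)=\int_0^1\omega(z/u^{1/\kappa})\,du.$$
The function $\omega$ is the harmonic measure of the slit $(0,1]$ in the right half-plane. Both functions are continuous, take values in $[0,1]$, vanish on the imaginary axis and are harmonic off the slit.

For $x>0$ we have $\omega(x)=\frac2\pi\arcsin\min(1,1/x)$, so $\omega$ and $U$ are nonincreasing. If $\kappa=\infty$, then $U=1$ on $(0,1]$. If $\kappa<\infty$, the substitution $u=(xw)^\kappa$ and an integration by parts give
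$$U(x)\ge1-A_\kappa x^\kappa,\quad\text{with equality for }x\le1. \tag{9}$$
In both cases,
$$\lim_{x\to\infty}xU(x)=\frac{2}{\pi(1+1/\kappa)}=\frac1{MR}. \tag{10}$$
Finally, for $\Re w\ge0$,
$$\sin(\Re\arcsin w)=\tfrac12(|w+1|-|w-1|)\ge\frac{\Re w}{1+|w|}.$$
Therefore
$$\min\{\omega(z),U(z)\}\ge c\min(1,1/x)\quad\text{whenever }|z-x|\le x/2. \tag{11}$$

### A.3 The limit of the scores

The Hankel transform $\mathcal H\phi(y)=\int_0^\infty J_0(2\sqrt{yv})\phi(v)\,dv$ is unitary on $L^2(0,\infty)$. The Laplace transform of $\mathcal H\phi$ is
$$\mathcal T\phi(z)=\frac1z\int_0^\infty e^{-v/z}\phi(v)\,dv.$$
For $\rho>0$, put $S^\rho(v)=\mathcal D[\rho^{-1-\lambda}k_\lambda(v/\rho)]$. Then $S^\rho\to S$ in $L^2$ as $\rho\to1$. The next lemma is used in both the upper and the lower bound.

**Lemma A.1.** *Let $\nu\in\mathcal P$, possibly depending on $n$, and put $x_0=K^{-1}\min\operatorname{supp}\nu$. Let $\psi_n$ be real functions, each satisfying $\int\psi_n^2e^{-2xy}dy<\infty$ for some $x<x_0$. Suppose that their Laplace transforms $f_n$ satisfy*
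$$|f_n'(x)|+|f_n''(x)|\le C(1+x)^{-3/2}\qquad(x\ge x_0). \tag{12}$$
*Suppose also that $f_n\to\mathcal T\phi$ locally uniformly on $\Re z>0$, where $\phi\in L^2$ is constant on $(0,\rho)$. Then*
$$-\int_0^\infty\psi_n\,(Vp)'\,dy\longrightarrow\int_0^\infty\phi\,S^\rho\,dv.$$

*Proof.* Let $-1/2<\Re\lambda<1$. We have
$$y^\lambda=\frac{y}{\Gamma(1-\lambda)}\int_0^\infty u^{-\lambda}e^{-uy}du.$$
The integrability assumption and the Cauchy–Schwarz inequality justify Fubini's theorem, which gives
$$-\int\psi_n\,(y^{1+\lambda}p)'dy=\int_0^\infty\frac{u^{-\lambda}}{\Gamma(1-\lambda)}\int\Big[(1+\lambda)f_n'\big(u+\tfrac tK\big)+\tfrac tKf_n''\big(u+\tfrac tK\big)\Big]t\,\nu(dt)\,du.$$
Here $t\,\nu(dt)$ is a probability measure with bounded mean. By (12) and dominated convergence, the right side tends, locally uniformly in $\lambda$, to
$$\frac{1+\lambda}{\Gamma(1-\lambda)}\int_0^\infty u^{-\lambda}(\mathcal T\phi)'(u)\,du.$$

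For $\phi=\mathbf 1_{(0,\rho)}$ we have $\mathcal T\phi(u)=1-e^{-\rho/u}$, and this expression equals $-\gamma(\lambda)\rho^{-\lambda}$. For $\phi$ supported in $[\rho,\infty)$, use
$$\int_0^\infty u^{-\lambda}\,\partial_u\big(u^{-1}e^{-v/u}\big)du=\lambda\,\Gamma(1+\lambda)\,v^{-1-\lambda}.$$
The corresponding absolute integral is $O(v^{-1-\Re\lambda})$, which lies in $L^2(\rho,\infty)$, so Fubini's theorem applies again.

In both cases, and hence for their linear combinations, the limit is $\int\phi(v)\rho^{-1-\lambda}k_\lambda(v/\rho)\,dv$. All these functions are analytic in $\lambda$, so Cauchy's formula allows us to apply $\mathcal D$. ∎

## B Proof of Theorem 3.1 and its consequences

### B.1 The estimating functions

**Lemma B.1.** *Write $\psi=\psi_\xi$. Uniformly for $\xi$ in compact subsets of $(-1/2,1)$:*

1. *$|\psi^{(k)}(y)|+|\partial_\xi\psi^{(k)}(y)|\le\ell^Ce^{-ay/2}$ for $k\le2$;*
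2. *$\psi\to\mathcal H\mathbf e$ in $L^2(0,\infty)$;*
3. *$f$ satisfies (12) on $[0,\infty)$ and is bounded there;*
4. *$|K\,\mathbb E\psi(Y)-(1,0,0)^\top|\le\ell^C\eta\,n^{-1/2}$.*

*Proof.* We have $|\cosh w|\le\cosh\Re w$, and $\log\cosh$ is convex. Hence, for $\Re\zeta>0$,
$$|B(\zeta)|\le\exp\Big(-\frac MJ\sum_j\omega(\zeta/r_j)\Big)\le1. \tag{13}$$
After division by $e^{M/J}$, the $j$th factor of $B$ equals
$$\cosh w_j-\tanh(\pi N/2)\sinh w_j,\qquad w_j=N\arcsin(r_j/\zeta).$$
Since $N\sim2M/(\pi J)\to\infty$, we have $Nr_J\to0$ and $N\sum_jr_j\to1$. Therefore
$$B(\zeta)\to e^{-1/\zeta}\quad\text{uniformly on }|\zeta|\ge c,\text{ for every }c>0. \tag{14}$$

*Part 1.* Integrate over the boundary of $\{|\zeta|\le\ell,\ \Re\zeta\le a/2\}$, where $|e^{zy}|\le e^{-ay/2}$. On this contour $B$ is bounded, by (13) and (14). Also $|e^{-(v-1)/\zeta}|\le e$ for $1\le v\le\ell$, and $|\zeta|\ge a/2$. The bound follows. It also shows that $f$ is the Laplace transform of $\psi$ on $\Re z>-a/2$.

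*Part 2.* By (14), $f_j\to\mathcal Te_j$ pointwise on $\Re z>0$. It suffices to show that $\limsup\|\psi_j\|_2\le\|e_j\|_2$, because this gives weak convergence and then strong convergence.

For $j=2,3$, the function $f_j$ is $B(\zeta)$ times $\mathcal T\phi(\zeta)$, where $\phi$ is a truncated translate of $e_j$. So (13) and Plancherel's theorem give $\|\psi_j\|_2\le\|e_j\|_2$.

For $j=1$, (13) gives $|f_1|^2\le2\Re f_1$ on the imaginary axis. There, $2\Re f_1$ is the Fourier transform of $\psi_1(|\cdot|)$. Plancherel's theorem and Fourier inversion yield
$$\|\psi_1\|_2^2\le\psi_1(0)=\lim_{z\to\infty}zf_1(z)=N\tanh(\pi N/2)\sum_jr_j\longrightarrow1.$$

*Part 3.* For $x\ge1$, use part 2 and the Cauchy–Schwarz inequality. For $\Re\zeta>0$, the factorization above gives
$$|f(z)-(1,0,0)^\top|\le C\big(1+(\Re\zeta)^{-1/2}\big)|B(\zeta)|. \tag{15}$$
Let $0\le x\le1$ and $x'=x+a$. By (11) and (13), $|B|\le e^{-c\min(\ell,1/x')}$ on the disc $|\zeta-x'|\le x'/2$. Cauchy's estimates bound $|f'(x)|+|f''(x)|$ by $Cx'^{-5/2}e^{-c\min(\ell,1/x')}$. This is bounded, because $x'\ge\ell^{-2}$. Boundedness of $f$ follows from (12) and $f(\infty)=0$.

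*Part 4.* We have $K\,\mathbb E\psi(Y)=\int tf(t/K)\,\nu(dt)$. By (15), it suffices to bound $\int t\,|B(a+t/K)|\,\nu(dt)$ by $\ell^Ce^{-M}$.

For $x>0$ we have $r_j/(a+x)\ge\min\{1,R(j/J)^{1/\kappa}/x\}$. Comparing the sum in (13) with an integral gives $|B(a+x)|\le e^{-MU(x/R)}$. If $\kappa=\infty$, then $|B(a+t/K)|\le e^{-M}$ for $0<t\le\tau$, as required. If $\kappa<\infty$, then (9) and $K\ge K_n$ give
$$|B(a+t/K)|\le\min\{1,e^{-M+(t/\tau)^\kappa}\}.$$
Summing over the sets $\{k\le(t/\tau)^\kappa<k+1\}$ bounds the integral by
$$C\sum_{k\ge0}(k+1)^{1/\kappa}e^{-k}\min(1,e^{k+1-M})\le\ell^Ce^{-M}.\qquad∎$$

### B.2 Proof of Theorem 3.1

Let $\Delta$ be the sup-distance between the empirical distribution function and $F_{\theta,\nu}$. Hoeffding's inequality on a grid of quantiles gives $\Delta=O_{\mathbb P}(\ell n^{-1/2})$. Steps 1 to 3 are deterministic and assume only $\Delta\le n^{-1/3}$.

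*Step 1: the pilot.* By (5), $r\Lambda_\theta(\tilde x_j)=e^{-j}+O(1/r)$. Hence
$$\tilde x_j=\mu^{(r)}+\sigma^{(r)}\{q_\xi(e^j)+O(1/r)\}.$$
It follows that $\tilde\xi-\xi$, $\tilde\sigma^{(r)}/\sigma^{(r)}-1$ and $(\tilde\mu^{(r)}-\mu^{(r)})/\sigma^{(r)}$ are all $O(1/r)$. Transforming back and using $\xi<1$ gives
$$|\tilde\theta-\theta|\le\ell^Cr^{\max(\xi,0)-1}\le n^{-c}.$$

*Step 2: smoothness.* Fix $x$, and consider $\theta'\mapsto\psi_{\tilde\xi}(K\Lambda_{\theta'}(x))$ near $\Theta$. By (8), Lemma B.1(1) and $1+2\xi'\ge c$, its first two derivatives are bounded by $\ell^C$. They tend to zero as $\Lambda_{\theta'}(x)$ tends to $0$ or $\infty$. So the function is $C^2$, including where $x$ crosses an endpoint of the support, and $|\nabla^2\Psi_n|\le\ell^C$.

*Step 3: the zero.* Let $\Psi_n^0$ be (3) with $\xi$ in place of $\tilde\xi$. By Lemma B.1(1), the functions $\psi$, $\partial_\xi\psi$ and $\psi'V^\top$ have total variation at most $\ell^C$. Integration by parts and Lemma B.1(4) give
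$$|\Psi_n(\theta)|\le\ell^C(\Delta+\eta n^{-1/2}),\qquad |\Psi_n(\theta)-\Psi_n^0(\theta)|\le\ell^C(n^{-c}\Delta+\eta n^{-1/2}). \tag{16}$$
In the same way, by (7) and Lemma A.1 with $\rho=1$,
$$\nabla_h\Psi_n(\theta[h])\big|_{h=0}=\int\psi'\,V^\top p\,dy+o(1)=-\int\psi\,(V^\top p)'\,dy+o(1)\longrightarrow\Xi:=\int\mathbf e\,S^\top dv.$$
The matrix $\Xi$ is invertible by Section A.1, so $|\nabla\Psi_n(\theta)^{-1}|\le\ell^C$.

Consider the map $\theta'\mapsto\theta'-\nabla\Psi_n(\theta)^{-1}\Psi_n(\theta')$ on the ball of radius $2\eta$ about $\theta$. Its Lipschitz constant is at most $\ell^C\eta\to0$, and it moves $\theta$ by $o(\eta)$. Thus $\Psi_n$ has a unique zero in that ball, at distance at most $\ell^C|\Psi_n(\theta)|$ from $\theta$. By Step 1, this zero is $\hat\theta$. Writing $\hat\theta=\theta[\hat h]$, Taylor's formula gives
$$\hat h=-(\Xi^{-1}+o(1))\,\Psi_n(\theta). \tag{17}$$

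*Step 4: the limit law.* By (6) and Lemma B.1(2),
$$\int\psi\psi^\top p\,dy\to\Sigma:=\int\mathbf e\mathbf e^\top dv.$$
So the summands $K\psi(Y_i)$ have covariance $K\Sigma+o(K)$. They are bounded by $\ell^C$, and their bias is $o(n^{-1/2})$. Lindeberg's theorem gives $\sqrt{n/K}\,\Psi_n^0(\theta)\xrightarrow{d}\mathcal N(0,\Sigma)$.

By (16) and (17), $\sqrt{n/K}\,\hat h$ is asymptotically centered normal with covariance $\Xi^{-1}\Sigma\,\Xi^{-\top}$. This equals $I_\xi^{-1}$, because $S$ is an invertible linear transformation of $\mathbf e$. ∎

### B.3 Proof of Proposition 3.1

Part 1 is contained in Step 3.

In part 2, $\Delta$ changes by at most $n^{-1/2-c}$ and $\Psi_n^0(\theta)$ by at most $\ell^Cn^{-1/2-c}$. Both changes are negligible.

In part 3, let $\nu$ be the empirical law of the rates. Averaged expectations and Hoeffding's bound are unchanged. The averaged covariance of the summands is
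$$K\int\psi\psi^\top p\,dy-\int t^2f(t/K)f(t/K)^\top\nu(dt).$$
The last term is $O(1)$ by Lemma B.1(3), so Step 4 applies.

In part 4, the pilot is unchanged when the original sample has $\Delta\le n^{-1/3}$. For $x$ below the median and $|\theta'-\theta|\le2\eta$, we have $aK\Lambda_{\theta'}(x)\ge\ell^2/2$. By Lemma B.1(1) and (8), $\Psi_n$ and its first two derivatives change by $O(n^{-2})$ on that ball. ∎

### B.4 Proof of Corollary 4.1

The function $s\mapsto e^{-s}J_0(2\sqrt{us})$ has derivative bounded by $(1+u)e^{-s}$. By Step 1 and (8), with probability tending to one,
$$\bar J=\int\frac t{1+t}\,e^{-u/(1+t)}\,\nu(dt)+O(n^{-c}).$$
The law $\nu$ has mass at least $1-\varepsilon_0$ at its top point $1/m\ge1$. So the integral lies between $(1-\varepsilon_0)/2$ and $1$ times $e^{-u/(1+1/m)}$. Hence
$$\hat\tau=1/m+u^{-1/2}+O(1/u),$$
and in particular $\nu\in\mathcal P_{\rm bd}(\hat\tau)$.

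The proof of Theorem 3.1 for $\mathcal P_{\rm bd}(\tau)$ is uniform over bounded $\tau$. We apply it conditionally on the first subsample, with $K\sim\ell/(\pi m)$. The last claim follows from $\theta_0=\theta^{(1/m)}$. ∎

## C Proof of Theorem 3.2

Here $K=K_n$ and $\delta=\sqrt{K/n}$.

### C.1 Upper bound

Uniformly over $|h|\le C\delta$ and $\nu,\nu'\in\mathcal P$, we have
$$\chi(\theta[h],\nu')=\chi(\theta,\nu)+g_n^\top h+o(s_n(\theta)),\qquad s_n(\theta[h])\sim s_n(\theta). \tag{18}$$
This is immediate for the shape.

For the return level, (5) gives $z_T=\mu^{(T)}+O(\sigma^{(T)}/T)$. The error is $o(s_n)$, since $\sigma^{(T)}\le2|g_n|$, $s_n\asymp\delta|g_n|$ and $1/T=o(\delta)$. Moreover,
$$\mu^{(T)}=\mu^{(K)}+\sigma^{(K)}q_\xi(T/K),\qquad q_\xi(T/K)=\int_0^{\log(T/K)}e^{\xi v}dv.$$
Since $\delta\log T\to0$, changing $\xi$ by $O(\delta)$ multiplies $q_\xi(T/K)$ and its derivative in $\xi$ by $1+o(1)$. This proves (18), and the same expansion for $\mu^{(T)}$.

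Theorem 3.1 now gives the uniform normal limit of $\hat\chi$, with either normalization $s_n(\theta)$ or $s_n(\hat\theta)$. The upper bound follows.

### C.2 A least favorable family

For the lower bound, fix $\theta$ in the interior of $\Theta$. Work along a subsequence on which the minimax risk tends to its lower limit and $g_n/|g_n|\to g$. Put $d=I_\xi^{-1}g$.

Fix $\beta<1$ close to one, and then a small $t_0>0$. If $\kappa<\infty$, let
$$W(t)=e^{-(t/(\beta\tau))^\kappa}\,\mathbf 1\{t\ge t_0\}.$$
If $\kappa=\infty$, let $W=\mathbf 1_{[t_0,\beta\tau]}$, and require $\beta\tau>1$ and $t_0+\beta^2\tau\le\beta\tau$.

We choose a base law $\nu_0$ from a probability law $\nu_1$ whose density lies between two positive multiples of $W$.

- For $\mathcal P_{\rm low}(\varepsilon)$, take $\nu_0=(1-\varepsilon)\delta_{\beta\tau}+\varepsilon\nu_1$, where $\nu_1$ has mean $(1-\beta)/\varepsilon\in(t_0,\beta\tau)$. This also covers the larger class $\mathcal P_{\rm bd}(\tau)$.
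- For $\mathcal P_{\rm tail}(\kappa,\tau)$, take $\nu_0=(1-\varepsilon_1)\delta_1+\varepsilon_1\nu_1$, where $\nu_1$ has mean one and $\varepsilon_1>0$ is small.

In both cases $\nu_0(dt)+w(t)\,dt$ belongs to $\mathcal P$ whenever $|w|\le cW$ and $\int w=\int tw=0$. From now on, constants may depend on these choices.

Let $p$ correspond to $\nu_0$, and put $x_0=t_0/K$. Since $\nu_0$ charges $[t_0,3t_0/2]$,
$$c\,e^{-3x_0y/2}\le p(y)\le e^{-x_0y}. \tag{19}$$
Tilting by $e^{-ty/K}$ can only decrease the moments of $t\,\nu_0(dt)$, so $|p'|+|p''|\le Cp$.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(p\,dy)$. The score in direction $d$ is
$$\Phi_n=d^\top(Vp)'/p.$$
It satisfies $\langle\Phi_n,1\rangle=0$ and $\|\Phi_n\|\le\ell^C$. Put $p^w(y)=\int te^{-ty/K}w(t)\,dt$, and define the convex set of nuisance scores
$$\mathcal C_n=\Big\{p^w/p:\ |w|\le n^{\beta/2}W,\ \int w=\int tw=0\Big\}.$$

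**Lemma C.1.** *With $\rho=\beta^{4+2/\kappa}$, we have $\limsup_n\operatorname{dist}(\Phi_n,\mathcal C_n)\le\|d^\top S^\rho\|_2$.*

*Proof.* We pass to a subsequence that realizes the upper limit.

*Step 1: duality.* Projection onto the closure of $\mathcal C_n$ gives a function $\psi$ with $\|\psi\|\le1$ and
$$\operatorname{dist}(\Phi_n,\mathcal C_n)=\langle\Phi_n,\psi\rangle-\sup_{\varphi\in\mathcal C_n}\langle\varphi,\psi\rangle.$$
The supremum lies between $0$ and $\|\Phi_n\|\le\ell^C$. Let $\hat\psi$ be the Laplace transform of $\psi$. By the Hahn–Banach theorem in $L^1(W\,dt)$, the supremum equals
$$n^{\beta/2}\min_{c_0,c_1}\int\big|t\hat\psi(t/K)-c_0-c_1t\big|\,W(t)\,dt.$$
Take minimizers $c_0,c_1$, and set
$$D_n=\max(1,\|\psi-c_0/K\|),\qquad \psi_n=\frac{\psi-c_0/K}{D_n},\qquad \bar c=\frac{c_1}{D_n}.$$
Let $f_n$ be the Laplace transform of $\psi_n$. Then $\|\psi_n\|\le1$, and
$$\operatorname{dist}(\Phi_n,\mathcal C_n)\le D_n\langle\Phi_n,\psi_n\rangle,\qquad \int|f_n(t/K)-\bar c|\,W(t)\,dt\le\ell^Cn^{-\beta/2}. \tag{20}$$
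By (19), $f_n$ is analytic on $\Re z>3x_0/4$, its $L^2$ norm on the line $\Re z=x_0$ is at most $C$, and
$$|f_n^{(k)}(z)|\le C_k(\Re z)^{-k-1/2}\qquad(\Re z\ge x_0,\ k\ge0). \tag{21}$$

*Step 2: smallness on a slit.* Define
$$M'=\beta^2M,\qquad R'=\beta^{2+2/\kappa}R,\qquad E=[x_0,x_0+R'],\qquad U_n(z)=M'\,U\Big(\frac{z-x_0}{R'}\Big).$$
By (9), for $t/K\in E$,
$$U_n(t/K)=M'-\Big(\frac{t-t_0}{\beta^2\tau}\Big)^\kappa,$$
where the last term is absent if $\kappa=\infty$. Hence $e^{U_n(t/K)}\le Ce^{M'}W(t)$. Since $e^{M'}=n^{\beta^2/2+o(1)}$, (20) gives
$$\int_E|f_n-\bar c|\,e^{U_n}\,dx\le n^{-c}.$$

On any interval $I$, Taylor's formula and the equivalence of norms on polynomials give, for $j<k$,
$$\sup_I|u^{(j)}|\le C_k\Big(|I|^{-1-j}\int_I|u|+|I|^{k-j}\sup_I|u^{(k)}|\Big).$$
Apply this to $u=f_n-\bar c$ on subintervals of $E$ of length $n^{-c/4}$. On such an interval $U_n$ varies by $o(1)$, and $e^{U_n}\le n$. Taking $k$ large and fixed, and using (21), we obtain for large $n$
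$$|f_n-\bar c|+|f_n'|+|f_n''|\le e^{-U_n}\quad\text{on }E. \tag{22}$$

*Step 3: propagation to the half-plane.* Let $P\ge0$ be the Poisson integral, in $\Re z>x_0$, of the boundary values of $\log(1+|f_n|)$. The Jensen and Cauchy–Schwarz inequalities give
$$e^{P(z)}\le1+C(\Re z-x_0)^{-1/2}.$$
The function
$$\log|f_n-\bar c|+U_n-P-\log(1+|\bar c|)$$
is subharmonic and bounded above on $\{\Re z>x_0\}\setminus E$. Its boundary values are nonpositive on the line, and also on $E$ by (22), except possibly at $x_0$. Lindelöf's maximum principle permits the two exceptional boundary points $x_0$ and $\infty$. It yields
$$|f_n(z)-\bar c|\le(1+|\bar c|)\big(1+C(\Re z-x_0)^{-1/2}\big)e^{-U_n(z)}\qquad(\Re z>x_0). \tag{23}$$

By (10), $U_n(x)\to\rho/x$ for fixed $x>0$. Choose $x$ so small that the factor multiplying $1+|\bar c|$ in (23) is eventually below $1/2$. Then (21) shows that $\bar c$ is bounded.

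We can now verify (12). On $E$ it follows from (22), and on $[1,\infty)$ from (21). For $x$ in between, apply Cauchy's estimates on the disc of radius $(x-x_0)/2$ about $x$. By (11) and (23),
$$|f_n'(x)|+|f_n''(x)|\le C(x-x_0)^{-5/2}e^{-c/(x-x_0)}\le C.$$

In particular, $f_n$ is uniformly bounded on $[x_0,\infty)$. So $\langle\psi_n,1\rangle=\int tf_n(t/K)\,\nu_0(dt)=O(1)$, whereas $\|1\|^2=K$. The component of $\psi_n$ orthogonal to the constants has norm at most $1/D_n$. If $D_n>1$, then
$$1=\|\psi_n\|^2\le D_n^{-2}+O(1/K).$$
Therefore $D_n\to1$.

*Step 4: the limit.* Along a further subsequence, $\bar c\to c_*$ and $\psi_n\sqrt p$ converges weakly in $L^2(0,\infty)$. Write the limit as $\mathcal H\phi$, with $\|\phi\|_2\le1$. By (6) and (19), $e^{-zy}/\sqrt p\to e^{-zy}$ in $L^2$ whenever $\Re z>0$. Hence $f_n\to\mathcal T\phi$, and by (21) the convergence is locally uniform.

Passing to the limit in (23) at $z=1/s$ gives
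$$\int_0^\infty e^{-sv}(\phi(v)-c_*)\,dv=O(e^{-\rho s})\qquad(s\to\infty).$$
So the entire function $s\mapsto\int_0^\rho e^{s(\rho-v)}(\phi(v)-c_*)\,dv$ is bounded on the positive axis. It has exponential type and is bounded on $\Re s\le0$. The Phragmén–Lindelöf theorem in the two remaining quadrants shows that it is bounded everywhere. It tends to zero as $s\to-\infty$, so it vanishes identically. Thus $\phi=c_*$ on $(0,\rho)$.

Lemma A.1 now gives
$$\langle\Phi_n,\psi_n\rangle\to-\int\phi\,d^\top S^\rho\,dv\le\|d^\top S^\rho\|_2.$$
Together with (20) and $D_n\to1$, this proves the lemma. ∎

### C.3 Local asymptotic normality

By Lemma C.1, we can choose $p^{w_n}/p\in\mathcal C_n$ such that $\Phi_n^*=\Phi_n-p^{w_n}/p$ satisfies, along a subsequence,
$$\|\Phi_n^*\|^2\to\iota\le\|d^\top S^\rho\|_2^2.$$
For fixed $b\in\mathbb R$, put $h=b\delta d$. Let $P_b$ be the law of one observation with parameters $\theta[h]$ and $\nu_0(dt)-b\delta w_n(t)\,dt$. Since $\delta n^{\beta/2}\to0$, these parameters belong to $\Theta\times\mathcal P$ for large $n$.

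Keep $Y=K\Lambda_\theta(X)$. Define
$$\mathcal Y_n=[n^{-1-c'},K\ell^2],\qquad \epsilon_n(y)=n^{-1/2}(1+y^\xi).$$
Because $\xi>-1/2$, a small $c'>0$ ensures $\epsilon_n\le n^{-c}$ on $\mathcal Y_n$. On this range $K\Lambda_{\theta[h]}(X)=H(Y)$, where
$$H(y)=\Lambda_{(h_1,\,1+h_2,\,\xi+h_3)}\big(q_\xi(1/y)\big),\qquad H'(y)=\frac{H(y)^{1+\xi+h_3}}{(1+h_2)\,y^{1+\xi}}.$$
By (8) and continuity, $H(y)/y$ stays in $[1/2,2]$ as the local parameter moves from $0$ to $h$. Taylor's formula with (7) and (8) then gives
$$\frac{H(y)}y=1+\frac{h^\top V(y)}{y}+O(\ell^C\epsilon_n^2),\qquad H'(y)=1+h^\top V'(y)+O(\ell^C\epsilon_n^2).$$

Under $P_b$, the density of $Y$ on $\mathcal Y_n$ is $K^{-1}H'\cdot(p-b\delta p^{w_n})\circ H$. We have $|p'|+|p''|\le Cp$ and $|p^{w_n}|+|(p^{w_n})'|\le Cn^{\beta/2}p$. Consequently
$$\frac{dP_b}{dP_0}=1+b\delta\,\Phi_n^*(Y)+O\big(n^{-c}\epsilon_n(Y)\big)\quad\text{on }\{Y\in\mathcal Y_n\}.$$
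On this event $\delta\Phi_n^*\to0$ uniformly, and the remainder has second moment $o(1/n)$.

By (6) and (19), the complementary event has probability $o(1/n)$ under both $P_0$ and $P_b$. Also
$$\int_{\mathcal Y_n^c}(\Phi_n^*)^2p\,dy\to0.$$
This follows from (19), from $|p^{w_n}/p|\le Cn^{\beta/2}$, and from $|\Phi_n|\le C(|V|+|V'|)$ with $2\xi>-1$. Altogether,
$$n\int\Big(\sqrt{dP_b}-\sqrt{dP_0}-\tfrac12b\delta\,\Phi_n^*\sqrt{dP_0}\Big)^2\to0.$$

Under $P_0$, the variables $\delta\Phi_n^*(Y_i)$ are centered, have total variance $\|\Phi_n^*\|^2\to\iota$, and satisfy Lindeberg's condition by the bounds just given. Le Cam's expansion of the likelihood ratio gives
$$\log\frac{dP_b^{\otimes n}}{dP_0^{\otimes n}}=bZ_n-\tfrac12b^2\iota+o_{\mathbb P}(1),\qquad Z_n\xrightarrow{d}\mathcal N(0,\iota).$$

For such a family, the Hájek–Le Cam theorem bounds the asymptotic minimax risk for estimating $vb$, with $v>0$ fixed, from below by $\mathbb E\,L(vZ/\sqrt\iota)$ (van der Vaart, 1998, Chapters 7–9). The bound is $\sup L$ if $\iota=0$.

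By (18), the normalized target satisfies
$$\frac{\chi(P_b)-\chi(P_0)}{s_n(\theta)}\to b\,(g^\top I_\xi^{-1}g)^{1/2}=b\,\|d^\top S\|_2,$$
and $s_n(\theta[h])\sim s_n(\theta)$. The errors in these two limits do not affect the risk, since $L$ is continuous and has a limit at infinity. The lower limit of the minimax risk is therefore at least
$$\mathbb E\,L\Big(Z\,\frac{\|d^\top S\|_2}{\|d^\top S^\rho\|_2}\Big).$$
Letting $\beta\uparrow1$, so that $\rho\uparrow1$, gives $\mathbb E\,L(Z)$ and completes the proof. ∎
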